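\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\KL{{\rm KL}}
\def\cB{\mathcal B}
\def\cD{\mathcal D}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\cH{\mathcal H}
\def\cK{\mathcal K}
\def\cL{\mathcal L}
\def\cQ{\mathcal Q}
\def\cX{\mathcal X}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}

\title{Exactness of the Bethe Variational Principle for Topic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naive mean field inference can report topics that the data do not support. Ghorbani, Javadi and Montanari proposed to repair it with a free energy derived from the Bethe approximation, and showed that the repair works near the uninformative point. Such free energies are not convex and do not bound the evidence, so their global optimum could still be spurious.

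We study word counts with documents of bounded mean length. For any number of topics and any signal strength, we prove that the global optimum of the Bethe free energy gives the log-evidence up to $o(n)$. Away from first-order phase transitions, the optimizer gives Bayes optimal word frequencies once ties are broken by a vanishing penalty.

The proof rests on a general fact. On a sparse random graph, the Bethe functional of every pairwise spin system with positive weights obeys Jensen's inequality within pure states. In particular, its maximum on an Erd\H{o}s--R\'enyi graph is asymptotically at most the annealed free energy.
\end{abstract}

\section{Introduction}

A topic model \cite{BNJ} explains $n$ documents over a vocabulary of $d$ words through $k$ latent topics. Document $a$ has a weight vector $w_a$ in the simplex of $\R^k$. Word $i$ has a vector $h_i\in\R^k$ of relative frequencies, one per topic. We observe conditionally independent counts
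\begin{equation}\label{eq:model}
X_{ai}\sim{\rm Poisson}\Big(\frac{\beta}{d}\,\Theta_{ai}\Big),\qquad \Theta_{ai}=\<w_a,h_i\>.
\end{equation}
The $w_a$ are i.i.d.\ from any law on the simplex, for instance a Dirichlet law. Independently, the $h_i$ are i.i.d.\ from any law with compact support in $(0,\infty)^k$. We keep $k$, $\beta$ and the priors fixed, and let $n,d\to\infty$ with $n/d\to\delta\in(0,\infty)$. Documents thus have mean length of order $\beta$, and the posterior does not concentrate. We normalize the evidence by its value under $\Theta\equiv1$:
\begin{equation}
Z(X)=\E_{w,h}\prod_{a,i}\Theta_{ai}^{X_{ai}}\,e^{-\beta(\Theta_{ai}-1)/d}.
\end{equation}

Variational inference optimizes over families $q=(q_v)$ of marginals, one for each document and each word. Let $\pi_v$ be the prior at $v$, and let $\Theta(q)_{ai}=\<\int w\,{\rm d}q_a,\int h\,{\rm d}q_i\>$. The \emph{Bethe functional}, which is minus the Bethe free energy, is
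\begin{align}
\cB(q)&=\sum_{a,i}X_{ai}\,J(q_a,q_i)-\frac{\beta}{d}\sum_{a,i}\big(\Theta(q)_{ai}-1\big)-\sum_v\KL(q_v\|\pi_v),\label{eq:B}\\
J(p,p')&=\sup_{\mu}\Big\{\int\log\psi\,{\rm d}\mu-\KL(\mu\|p\otimes p')\Big\}.\label{eq:J}
\end{align}
Here $\psi(w,h)=\<w,h\>$, and $\mu$ ranges over the couplings of $p$ and $p'$. Belief propagation searches for stationary points of this functional \cite{YFW}. Allowing only the product coupling in \eqref{eq:J} gives the evidence lower bound of naive mean field.

Ghorbani, Javadi and Montanari \cite{GJM} studied a Gaussian analogue of \eqref{eq:model}. They found that naive mean field can break the symmetry among topics when no estimator can detect them. As a remedy they proposed the TAP free energy, obtained as a dense limit of the Bethe free energy. They proved that its uninformative point is locally stable below the spectral threshold, and left open whether this approach leads to reliable inference.

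The difficulty is global. The functional $\cB$ is larger than the evidence lower bound, so nothing evidently keeps it below $\log Z$. A stationary point fitted to the noise could score higher than the correct one. We show that this does not happen.

\begin{description}
\item[The optimal value is the evidence.] For all values of the parameters, $\sup_q\cB(q)=\log Z(X)+o_P(n)$. The supremum is over all families of marginals.
\item[The optimizer is Bayes optimal.] Away from first-order transitions, every near-maximizer estimates $\Theta$ by the posterior mean plus an orthogonal term. A vanishing quadratic penalty removes that term.
\item[The Bethe functional has a hidden concavity.] On sparse random graphs, averaging over a pure state can only increase it, up to $o(n)$. No convexity of the interaction, correlation decay or replica symmetry is assumed.
\end{description}

Section \ref{sec:example} illustrates the problem on the Ising model. Section \ref{sec:main} states the results for topic models, and Section \ref{sec:jensen} the general inequality. The appendices contain the proofs.

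\subsection{Related literature}

Zhong, Mukherjee and Sen \cite{ZMS} showed that mean field inference for latent Dirichlet allocation with known topics is accurate for long documents and can fail at bounded length. They suggest that a correction of TAP type should do better in that regime.

Guarantees for corrected free energies mostly concern dense Gaussian data. For $\mathbb Z_2$-synchronization, Fan, Mei and Montanari \cite{FMM} proved that the global TAP minimizer is Bayes optimal at large signal strength. Celentano, Fan and Mei \cite{CFM} found a Bayes optimal local minimizer at every strength above the threshold. For linear regression see \cite{CFLM}, and \cite{LY} for global results with a spherical prior. The Gaussian tools of these papers are not available for sparse counts.

On a fixed graph, the Bethe optimum is known to be a lower bound on $\log Z$ for special interactions, such as binary log-supermodular ones \cite{Ruozzi}. For sparse planted models, the cavity method prescribes selecting the belief propagation fixed point with the best Bethe value \cite{DKMZ}. Coja-Oghlan, Krzakala, Perkins and Zdeborov\'a \cite{CKPZ} computed the limiting evidence under a convexity condition, as an optimum over \emph{distributions} of independent messages. Coja-Oghlan and Perkins \cite{CP1,CP2} decomposed Gibbs measures into states that give approximate fixed points, and related these to the free energy. Our lower bound on $\sup\cB$ is in the spirit of those works. The main new point is the upper bound, which must also control the stationary points that correspond to no state of the posterior.

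Mori \cite{Mori} identified the annealed free energy with a Bethe optimum over spatially constant marginals. Our inequality can be viewed as a version, for pseudo-marginals, of the edge--vertex entropy inequality for colorings of random regular graphs \cite{BS,BBS}. The proof borrows the pinning lemma \cite{Montanari,CKPZ} and the random metric partitions of \cite{CKR,MN}.

\subsection{Notations}

We write $H$ for entropy, $I$ for mutual information, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $|G|$ for the number of edges of $G$. An inequality $A\le B+o_P(N)$ means that $(A-B)_+/N\to0$ in probability. The abbreviation w.h.p.\ means with probability tending to one. The letter $W$ denotes a finitely valued random variable, possibly defined on an extension of the probability space. Constants $C$ may change from line to line.

\section{A simple example: the Ising antiferromagnet}\label{sec:example}

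Put uniform $\pm1$ spins on a $D$-regular graph with adjacency matrix $A$, $D\ge3$, and let $\psi(x,x')=1-\theta xx'$ with $0<\theta<1$. Parametrize the marginals by their means. At the uninformative point the Bethe functional vanishes, and minus its Hessian is \cite{SKZ}
\begin{equation}
\frac{(1+(D-1)\theta^2)\,{\rm Id}+\theta A}{1-\theta^2}.
\end{equation}
On a random regular graph $\lambda_{\min}(A)\to-2\sqrt{D-1}$ \cite{Friedman}. The smallest eigenvalue above therefore tends to $(1-\theta\sqrt{D-1})^2/(1-\theta^2)\ge0$. For naive mean field the corresponding limit is $1-2\sqrt{D-1}\,{\rm atanh}\,\theta$, which becomes negative. This is the sparse form of the phenomenon in \cite{GJM}.

The example shows three obstacles to a global statement. First, there is no slack, since the eigenvalue vanishes at $\theta=1/\sqrt{D-1}$. Second, being locally a tree is not enough. On a bipartite graph $\lambda_{\min}(A)=-D$, and the uninformative point is a saddle once $(D-1)\theta>1$. Third, the Bethe optimum need not be below $\log Z$. For $\theta$ near one, frustration makes $\log Z$ negative and extensive on the random regular graph. A comparison with the evidence must therefore use that the data come from the model.

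\section{Exactness for topic models}\label{sec:main}

\subsection{The evidence}

\begin{theorem}\label{thm:evidence}
Under model \eqref{eq:model}, for every $k$, $\beta$, $\delta$ and every pair of priors as above,
\[
\lim_{n\to\infty}\frac1n\,\E\Big|\sup_q\cB(q)-\log Z(X)\Big|=0.
\]
\end{theorem}

Thus, with high probability and up to $o(n)$, $\cB(q)$ is a lower bound on the log-evidence simultaneously for all $q$, and the bound is tight. The outputs of different algorithms can be compared through their Bethe values.

\subsection{Estimation}

Let $\Theta^*=\E[\Theta|X]$. This matrix is unaffected by relabeling the topics, and it gives the posterior rates of further words in each document. The function $\ell_n(\beta)=n^{-1}\E\log Z$ is convex with bounded derivative; see \eqref{eq:ell}. Call $\beta$ \emph{regular} if
\begin{equation}
\lim_{\eps\downarrow0}\limsup_{n\to\infty}\big[\ell_n'(\beta+\eps)-\ell_n'(\beta-\eps)\big]=0.
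\end{equation}
This excludes only first-order transitions. Indeed, every sequence of sizes has a subsequence along which $\ell_n$ converges, and along it all but countably many $\beta$ are regular.

A random family $\hat q$ is a \emph{near-maximizer} if $\E[\sup\cB-\cB(\hat q)]=o(n)$.

\begin{theorem}\label{thm:bayes}
Let $\beta$ be regular.
\begin{itemize}
\item[(a)] Every near-maximizer satisfies
\[
\E\|\Theta(\hat q)-\Theta^*\|^2=\E\|\Theta(\hat q)\|^2-\E\|\Theta^*\|^2+o(nd).
\]
\item[(b)] Let $\hat q_\eps$ maximize $\cB(q)-(\eps/d)\|\Theta(q)\|^2$, up to an additive error of one. Then
\[
\lim_{\eps\downarrow0}\limsup_{n\to\infty}\frac1{nd}\,\E\|\Theta(\hat q_\eps)-\Theta^*\|^2=0.
\]
\end{itemize}
\end{theorem}

In particular the instability of \cite{GJM} cannot occur for $\Theta(\hat q_\eps)$. Whenever the Bayes estimator is close to one that ignores the topics, so is this estimator. Whenever the topics can be detected, it attains the Bayes error.

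\section{A Jensen inequality for the Bethe functional}\label{sec:jensen}

\subsection{Statement}

Consider $N$ vertices, each having one of finitely many deterministic types. The type of $v$ determines a finite alphabet and a prior $\pi_v$ of full support. The types of two vertices determine a strictly positive kernel $\psi$. We write $\psi(p,p')=\sum_{x,x'}p(x)p'(x')\psi(x,x')$ and define $J$ by \eqref{eq:J}. For a graph $G$ on these vertices, let
\begin{equation}
B_G(q)=\sum_{uv\in G}J(q_u,q_v)-\sum_v\KL(q_v\|\pi_v).
\end{equation}
Fix $c_0>0$, and let $\cQ$ be the convex set of families $q$ whose entries are all at least $c_0$.

A sequence of random simple graphs is \emph{generic} if it has the following two properties.
\begin{itemize}
\item[(G1)] Degrees are at most $D$. For each $\omega>0$ there is $\eps>0$ such that, for large $N$ and with probability one, every nonempty set $S$ of at most $\eps N$ vertices spans at most $(1+\omega)(|S|-1)$ edges.
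\item[(G2)] $H(G)\ge\E|G|\,\log N-o(N\log N)$.
\end{itemize}
Sparse random graphs, with or without planted structure, become generic after a small fraction of their edges is deleted (Appendix \ref{app:poisson}).

A sequence of random triples $(G,m,q)$, with $m,q\in\cQ$, is \emph{centered} if
\begin{equation}\label{eq:centered}
\sup_W\Big\{\E\big\|\E[q-m\,|\,G,m,W]\big\|^2-H(W)\log N\Big\}=o(N).
\end{equation}
In words, $m$ is the mean of $q$, and it remains the mean after any $o(N/\log N)$ bits are revealed. This is our notion of a pure state. It excludes, for example, a symmetric mixture of the two staggered states on a bipartite graph.

\begin{theorem}\label{thm:jensen}
If $G$ is generic and $(G,m,q)$ is centered, then $B_G(q)\le B_G(m)+o_P(N)$.
\end{theorem}

Theorem \ref{thm:evidence} follows by revealing the words gradually and tracking the conditional mean of an optimizer. Theorem \ref{thm:jensen} shows that jumps of this martingale cannot increase the Bethe value. The same argument applies without planting.

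\begin{corollary}\label{cor:annealed}
Suppose that there is a single type, that $\psi$ is symmetric, and that pairs of vertices are joined by independent ${\rm Poisson}(\beta/N)$ numbers of edges. Then
\[
\limsup_{N\to\infty}\frac1N\,\E\max_qB_G(q)\le\max_p\Big\{\frac\beta2\log\psi(p,p)-\KL(p\|\pi)\Big\}.
\]
\end{corollary}

The right-hand side is the annealed free energy with $\beta N/2$ edges. The bound holds at every positive temperature, including those where replica symmetry is broken.

\subsection{Idea of the proof}

When $q$ is close to $m$, the inequality follows from concavity on forests. It then holds with a surplus $\KL(q_u\|m_u)$ at each vertex $u$ of any well separated set.

For the general case, take a counterexample that is extremal for a weight favoring short distances and few edges. Delete a small set of its edges. By extremality, any further information reveals either almost nothing or almost everything about $q$.

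For each deleted edge $(u,v)$, now reveal at $u$ an estimate of $q_v$, without naming $v$. If this reveals almost nothing, the surplus pays for the deleted edges, and we obtain a better counterexample. Otherwise it reveals almost everything. An entropy comparison shows that the edges themselves carry at least as much information as these labels. So $q$ has a very short description once most of the deleted edges are restored. The remaining deleted edges are then nearly independent of that description, and the surplus pays for them. Both cases contradict extremality.

\section{Discussion}

In topic models with short documents, the Bethe correction gives an asymptotically exact variational principle. The results concern the objective and give no efficient way of optimizing it. Planted models of this kind are expected to have phases in which no efficient method exists \cite{DKMZ}.

Three limitations remain. We have not shown that the penalty in Theorem \ref{thm:bayes} can be dropped. We estimate $\Theta$, and do not treat credible regions for individual weights. Finally, the $h_i$ are bounded above and below. This covers truncated Gamma priors, but not the untruncated ones that correspond to Dirichlet topics, nor the Gaussian model of \cite{GJM}.

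\begin{thebibliography}{99}\small
\bibitem{BBS} \'A. Backhausz, C. Bordenave, B. Szegedy, \emph{Typicality and entropy of processes on infinite trees}, arXiv:2102.02653.
\bibitem{BS} \'A. Backhausz, B. Szegedy, \emph{On large-girth regular graphs and random processes on trees}, Random Structures Algorithms (2018).
\bibitem{BNJ} D. Blei, A. Ng, M. Jordan, \emph{Latent Dirichlet allocation}, J. Mach. Learn. Res. (2003).
\bibitem{Bremaud} P. Br\'emaud, \emph{Point Processes and Queues}, Springer, 1981.
\bibitem{CKR} G. Calinescu, H. Karloff, Y. Rabani, \emph{Approximation algorithms for the 0-extension problem}, SIAM J. Comput. (2005).
\bibitem{CFLM} M. Celentano, Z. Fan, L. Lin, S. Mei, \emph{Mean-field variational inference with the TAP free energy: geometric and statistical properties in linear models}, arXiv:2311.08442.
\bibitem{CFM} M. Celentano, Z. Fan, S. Mei, \emph{Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization}, Ann. Statist. (2023).
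\bibitem{CKPZ} A. Coja-Oghlan, F. Krzakala, W. Perkins, L. Zdeborov\'a, \emph{Information-theoretic thresholds from the cavity method}, Adv. Math. (2018).
\bibitem{CP1} A. Coja-Oghlan, W. Perkins, \emph{Bethe states of random factor graphs}, arXiv:1709.03827.
\bibitem{CP2} A. Coja-Oghlan, W. Perkins, \emph{Spin systems on Bethe lattices}, arXiv:1808.03440.
\bibitem{DKMZ} A. Decelle, F. Krzakala, C. Moore, L. Zdeborov\'a, \emph{Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications}, Phys. Rev. E (2011).
\bibitem{Edmonds} J. Edmonds, \emph{Matroids and the greedy algorithm}, Math. Programming (1971).
\bibitem{FMM} Z. Fan, S. Mei, A. Montanari, \emph{TAP free energy, spin glasses and variational inference}, Ann. Probab. (2021).
\bibitem{Friedman} J. Friedman, \emph{A proof of Alon's second eigenvalue conjecture and related problems}, Mem. Amer. Math. Soc. (2008).
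\bibitem{GJM} B. Ghorbani, H. Javadi, A. Montanari, \emph{An instability in variational inference for topic models}, arXiv:1802.00568.
\bibitem{LY} J. Liu, Z. Yu, \emph{TAP accuracy below the fluctuation scale and universal posterior geometry in spherical linear models}, arXiv:2609.20577.
\bibitem{MN} M. Mendel, A. Naor, \emph{Ramsey partitions and proximity data structures}, J. Eur. Math. Soc. (2007).
\bibitem{Montanari} A. Montanari, \emph{Estimating random variables from random sparse observations}, Eur. Trans. Telecommun. (2008).
\bibitem{Mori} R. Mori, \emph{Connection between annealed free energy and belief propagation on random factor graph ensembles}, arXiv:1102.3132.
\bibitem{Ruozzi} N. Ruozzi, \emph{The Bethe partition function of log-supermodular graphical models}, NeurIPS (2012).
\bibitem{SKZ} A. Saade, F. Krzakala, L. Zdeborov\'a, \emph{Spectral clustering of graphs with the Bethe Hessian}, NeurIPS (2014).
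\bibitem{YFW} J. Yedidia, W. Freeman, Y. Weiss, \emph{Constructing free-energy approximations and generalized belief propagation algorithms}, IEEE Trans. Inform. Theory (2005).
\bibitem{ZMS} C. Zhong, S. Mukherjee, B. Sen, \emph{Variational inference for latent variable models in high dimensions}, arXiv:2506.01893.
\end{thebibliography}

\appendix

\section{Preliminaries}

\subsection{The edge term}

\begin{lemma}\label{lem:J}
For finite alphabets, the following hold.
\begin{itemize}
\item[(a)] $J$ is continuous, and smooth on strictly positive vectors.
\item[(b)] $J(p,p')\le\log\psi(m,m')+\KL(p\|m)+\KL(p'\|m')$ for all probability vectors $m,m'$.
\item[(c)] If $F$ is a forest and $U$ has at most one vertex in each component, then $q\mapsto B_F(q)+\sum_{u\in U}\KL(q_u\|m_u)$ is concave for every $m\in\cQ$.
\item[(d)] Let $p,p',b$ be random positive probability vectors and $\cG$ a $\sigma$-algebra. With $\bar p=\E[p|\cG]$ and $\bar p'=\E[p'|\cG]$,
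\[
\E[J(p,p')|\cG]\le J(\bar p,\bar p')+\E\big[\KL(\E[p|\cG,b]\,\|\,\bar p)+\KL(p'\|b)\,\big|\,\cG\big].
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Continuity holds because the set of couplings varies continuously with the marginals. The function $J(p,p')+H(p)+H(p')$ is minus the Legendre transform of $(f,g)\mapsto\log\sum\psi(x,x')e^{f(x)+g(x')}$. The latter is smooth, with positive definite Hessian modulo constants, which gives smoothness.

(b) This is the Gibbs inequality $\int\log\psi\,{\rm d}\mu-\KL(\mu\|m\otimes m')\le\log\psi(m,m')$.

(c) The function $J(p,p')+H(p')$ is the maximum over couplings of a linear term plus a conditional entropy. It is therefore concave, and so is $J(p,p')+H(p)$. Root each component, at its vertex in $U$ if it has one, and assign the entropy of every other vertex to the edge leading to its parent. What remains is affine, apart from the entropies of the roots outside $U$.

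(d) Apply Jensen's inequality to $J+H(p')$ given $(\cG,b)$, and then to $J+H(p)$ given $\cG$. This yields the claim with $\KL(p'\|\E[p'|\cG,b])$ as the last term. Replacing the conditional mean by $b$ can only increase its conditional expectation.
\end{proof}

\subsection{Closed $\sigma$-algebras}

Fix a random family $q$ of probability vectors, so that $\|q\|^2\le N$, and write $m^\cF=\E[q|\cF]$. Call $\cF$ \emph{closed} if
\[
\E\|\E[q|\cF,W]-m^\cF\|^2\le H(W)\log N+1\qquad\text{for all }W.
\]

\begin{lemma}\label{lem:closed}\mbox{}
\begin{itemize}
\item[(a)] For every $\cF$ there is $W_*$ with $H(W_*)=o(N)$ such that $\cF\vee\sigma(W_*)$ is closed. We call this a closure of $\cF$.
\item[(b)] If $\cF$ is closed and $\Pi$ is an $\cF$-measurable orthogonal projector of rank at most $N/\log^3N$, then $\E\|\Pi(q-m^\cF)\|^2=o(N)$. Likewise $\E\|\Pi(q-m)\|^2=o(N)$ if $(G,m,q)$ is centered and $\Pi$ is a function of $(G,m)$. In particular, for closed $\cF$ and $\cF$-measurable $z\in\cQ$,
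\begin{equation}\label{eq:pyth}
\|q-z\|^2=\|q-m^\cF\|^2+\|m^\cF-z\|^2+o_P(N).
\end{equation}
\item[(c)] If $(G,m,q)$ is centered, $G'$ is a function of $G$, and $\cF\supseteq\sigma(G',m)$, then $(G',m,m^\cF)$ is centered. If $q\in\cQ$, $\cF_1\subseteq\cF$, $\cF_1$ is closed and $G'$ is $\cF_1$-measurable, then $(G',m^{\cF_1},m^\cF)$ is centered.
\item[(d)] Random subgraphs of generic graphs are generic. Both genericity and centering survive conditioning on events whose probability is bounded below.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take $W_*$ within one of the supremum of $\E\|\E[q|\cF,W]\|^2-H(W)\log N$. Then $H(W_*)\le(N+1)/\log N$. Comparing $W_*$ with $(W_*,W)$ shows closedness.

(b) Let $W$ list the coordinates of $\Pi q$ in an orthonormal basis of the range, rounded to multiples of $1/N$. Then $H(W)=O(N/\log^2N)$ and $\|\Pi q-\Pi\E[q|\cF,W]\|\le1$. This gives the first claim, and the second is identical. For \eqref{eq:pyth}, project on $m^\cF-z$.

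(c) Given $W$, let $\tilde W$ have the same conditional law given $\cF$ and be conditionally independent of $(G,q)$. Replacing $W$ by $\tilde W$ does not change the quantity to be bounded. After this replacement $m^\cF$ may be replaced by $q$ inside the conditional expectation. Conclude by Jensen's inequality.

(d) There are at most $N^Me^{O(N+M)}$ multigraphs with $M$ edges. Hence any random graph of bounded mean degree has entropy at most $\E|G|\log N+O(N)$. Applying this to the deleted edges gives (G2) for subgraphs. Applying it on the complement of an event $A$ gives (G2) on $A$. For centering, extend a variable $W$ on $A$ by a new symbol on $A^c$. The extension has entropy at most $\log2$ plus $\P(A)$ times the entropy of $W$ under $\P(\cdot|A)$.
\end{proof}

\subsection{Fresh edges}

A list of pairs of vertices $(u_j,v_j)_{j\le K}$, with $K=O(N)$, is \emph{fresh} for $\cF$ if $K$ and the $u_j$ are $\cF$-measurable and
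\[
H(v_1,\dots,v_K|\cF)\ge\E K\log N-o(N\log N).
\]

\begin{lemma}\label{lem:fresh}
Let the list be fresh for $\cF$. Let $V$ take finitely many values given $\cF$. Let $\xi=(\xi_y)_{y\le N}$ be labels in a fixed finite set, measurable with respect to $\cF\vee\sigma(V)$. There is a variable $R$ with $\exp(O(\sqrt N\log N))$ values such that, with $\cG_j=\cF\vee\sigma(R,v_1,\dots,v_j)$,
\begin{align}
\sum_jI(\xi_{u_j};\xi_{v_j}|\cG_j)&\le I(V;v_1,\dots,v_K|\cG_0)+o(N),\label{eq:F1}\\
H(V|\cF,v_1,\dots,v_K)&\le H(V|\cF,\xi_{v_1},\dots,\xi_{v_K})+o(N).\label{eq:F2}
\end{align}
\end{lemma}

\begin{proof}
We may take $K$ deterministic, by appending pairs with independent uniform $v_j$. Let $R$ consist of a uniform integer $0\le p<\lceil\sqrt N\rceil$, of $p$ independent uniform vertices, and of their labels. Let $R'=(\xi_{u_j},\xi_{v_j})_{j\le K}$ and
\[
\Lambda_j=\log N-H(v_j|\cF,R,R',v_1,\dots,v_{j-1}).
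\]
Since $H(R,R')=O(N)$, freshness gives $\sum_j\Lambda_j=o(N\log N)$.

Fix $j$ and write $v=v_j$. Let $S$ be either $\xi_{u_j}$ or $\xi_v$. Let $\cG$ be either $\cG_{j-1}$ or $\cG_{j-1}\vee\sigma(\xi_{v_i}:i>j)$. We claim that for every $\eta\in(0,1)$ and large $N$,
\begin{equation}\label{eq:core}
I(v;V|\cG,S)\ge I(S;\xi_v|\cG,v)-e_j,\qquad e_j=C\eta+C_\eta\frac{\Lambda_j+1}{\log N}.
\end{equation}

For a fixed vertex $y$, let $\nu_y$ and $\nu'_y$ be the laws of $\xi_y$ given $\cG$ and given $(\cG,S)$. The chain rule over the vertices in $R$ gives
\[
\frac1N\sum_yI(S;\xi_y|\cG)\le\frac{H(S)}{\sqrt N}.
\]
By Pinsker's inequality, the set $T=\{y:\|\nu'_y-\nu_y\|_\infty>\eta\}$ has expected size at most $C_\eta\sqrt N$. This set is determined by $(\cG,S)$. Given $(\cG,S)$, the law of $v$ has mean divergence at most $\Lambda_j$ from the uniform law. Data processing therefore gives $\P(v\in T)\le3(\Lambda_j+1)/\log N$.

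A second use of data processing gives
\[
I(v;V|\cG,S)\ge-H(\xi_v|\cG,S,v)-\E\log\nu'_v(\xi_v).
\]
Splitting according to whether $v\in T$,
\begin{align*}
-\E\log\nu'_v(\xi_v)&\ge-\E\log\big(\nu_v(\xi_v)+\eta\big)-\P(v\in T)\log(1/\eta)\\
&\ge H(\xi_v|\cG,v)-C\eta-\P(v\in T)\log(1/\eta).
\end{align*}
This proves \eqref{eq:core}. Letting $\eta\to0$ slowly, we have $\sum_je_j=o(N)$.

For \eqref{eq:F1}, take $S=\xi_{u_j}$ and $\cG=\cG_{j-1}$. Then $S$ is a function of $V$ given $\cG$, so $I(v;V|\cG)\ge I(v;V|\cG,S)$. Sum over $j$.

For \eqref{eq:F2}, take $S=\xi_v$ and the second choice of $\cG$. Expanding $I(v,\xi_v;V|\cG)$ in two ways,
\[
I(v;V|\cG)=I(\xi_v;V|\cG)+I(v;V|\cG,\xi_v)-H(\xi_v|\cG,v)\ge I(\xi_v;V|\cG)-e_j.
\]
So replacing $\xi_{v_j}$ by $v_j$ in the conditioning raises the entropy of $V$ by at most $e_j$. Do this for $j=1,\dots,K$, and use $H(R)=o(N)$.
\end{proof}

\section{The inequality at short distance}

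Call a set of vertices \emph{$r$-separated} if its mutual distances are at least $r$.

\begin{lemma}\label{lem:local}
For every $\omega>0$ there are $\eps>0$ and $r$, depending only on $\omega$, the spin system, $c_0$ and the constants in (G1), with the following property. Let $G$ be generic, $(G,m,q)$ centered, and $U$ any random set of vertices. On the event that $\|q-m\|^2\le\eps N$, $|U|\le\eps N$ and $U$ is $r$-separated in $G$,
\[
B_G(q)+\sum_{u\in U}\KL(q_u\|m_u)\le B_G(m)+\omega\|q-m\|^2+o_P(N).
\]
\end{lemma}

\begin{proof}
Let $A_U(p)$ be minus the Hessian of the left-hand side at $p\in\cQ$, acting on vectors whose blocks sum to zero. Put $A=A_\emptyset(m)$. The $(v,v')$ block of $A_U(p)$ vanishes unless $v,v'$ are equal or adjacent. It is a bounded Lipschitz function of the values of $p$ at $v$ and its neighbors. Hence $\|A_U(p)\|_{\rm op}\le C_0$. Constants $C$ below do not depend on $\omega$.

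\emph{Small supports.} We first show that, for suitable $\eps_1$ and $r$,
\begin{equation}\label{eq:smallsupp}
\<x,A_U(p)x\>\ge-\omega\|x\|^2\quad\text{if $x$ is supported on at most $\eps_1N$ vertices.}
\end{equation}
Let $S$ consist of the support and its neighbors. Edmonds' theorem \cite{Edmonds} states that nonnegative edge weights are the edge probabilities of a random forest if every nonempty vertex set $S'$ spans weight at most $|S'|-1$. By (G1), for any $\omega'>0$ and small $\eps_1$, some random forest contains each edge within $S$ with probability $1/(1+\omega')$.

Choose $\rho$ uniformly in $\{0,\dots,\lfloor r/3\rfloor-1\}$. Delete from the forest the edges that join distance $\rho$ to distance $\rho+1$ from $U$, with distances measured in $G$. Each component now has at most one vertex of $U$, so by Lemma \ref{lem:J}(c) the corresponding quadratic form is nonnegative. Each edge touching the support is absent with probability at most $\omega'+C/r$. Averaging gives \eqref{eq:smallsupp}, for small $\omega'$ and large $r$.

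\emph{Few negative eigenvalues.} Let $\Pi$ be the spectral projector of $A$ on $(-\infty,-2\omega)$, and let $M=C_0\,{\rm Id}-A\succeq0$. Take $l=\lfloor c\log N\rfloor$, with $c$ so small that balls of radius $l$ have at most $\sqrt N$ vertices. By \eqref{eq:smallsupp}, the compression of $M$ to such a ball has norm at most $C_0+\omega$. Hence $\|M^le\|\le(C_0+\omega)^l$ for every unit vector $e$ supported at one vertex. Summing over a basis,
\[
{\rm rank}\,\Pi\le CN\Big(\frac{C_0+\omega}{C_0+2\omega}\Big)^{2l}\le\frac N{\log^3N}.
\]

\emph{Gluing.} Choose a polynomial $\varphi$, of degree $g\ge1$, with $(-x)_+\le\varphi(x)\le(-x)_++\omega$ on $[-C_0,C_0]$. Then
\[
0\preceq\varphi(A)\preceq3\omega\,{\rm Id}+C\Pi,\qquad A+\varphi(A)\succeq0.
\]
For $p$ on the segment from $m$ to $q$, let $T=A_U(p)+\varphi(A)$. Its blocks vanish beyond distance $g$. The set $S_0=U\cup\{v:\|q_v-m_v\|>\omega\}$ has at most $\eps(1+\omega^{-2})N$ vertices.

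Choose $\rho$ uniformly in $\{1,\dots,L\}$. Split a vector as $x=x'+x''$, where $x'$ is the part within distance $\rho$ of $S_0$. Two vertices at distance at most $g$ are split with probability at most $g/L$. So for $L$ large, the mean of $2\<x',Tx''\>$ is at least $-\omega\|x\|^2$. For $\eps$ small, \eqref{eq:smallsupp} gives $\<x',Tx'\>\ge-\omega\|x'\|^2$. On the support of $x''$ the blocks of $A_U(p)$ and $A$ differ by $O(\omega)$, so $\<x'',Tx''\>\ge-C\omega\|x''\|^2$.

Thus $T\succeq-C\omega\,{\rm Id}$, and therefore $A_U(p)\succeq-C\omega\,{\rm Id}-C\Pi$. By Taylor's formula, the left-hand side of the lemma is at most
\[
B_G(m)+\<\nabla B_G(m),q-m\>+C\omega\|q-m\|^2+C\|\Pi(q-m)\|^2.
\]
The second and fourth terms are $o_P(N)$ by Lemma \ref{lem:closed}(b). Finally, rescale $\omega$.
\end{proof}

\section{Proof of Theorem \ref{thm:jensen}}

We consider only random graphs whose values are subgraphs of possible values of the graph in the theorem. They all satisfy (G1) with the same constants. Sequences may run along subsequences of $N$. Probability vectors are always rounded to vectors with entries at least $c_0$.

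\subsection{An extremal counterexample}

Let $\Phi(s,t)=s(1+s+t)$. Consider the generic centered sequences for which
\[
\frac{\|q-m\|^2}N\to s,\qquad\frac{|G|}N\to t,\qquad\frac{B_G(q)-B_G(m)}N\to b
\]
in probability, with $s,t,b$ constant. Let $\kappa\ge0$ be the least number such that $b\le\kappa\Phi(s,t)$ for all of them. By Lemma \ref{lem:local}, $b\le\omega s$ whenever $s<\eps(\omega)$. Since $b$ is bounded, $\kappa$ is finite.

Every generic centered sequence satisfies
\begin{equation}\label{eq:kappa}
B_G(q)-B_G(m)\le\kappa N\,\Phi\Big(\frac{\|q-m\|^2}N,\frac{|G|}N\Big)+o_P(N).
\end{equation}
Otherwise, condition on the failure event and on the most likely cell of a grid for the three bounded ratios above. Refining the grid slowly and using Lemma \ref{lem:closed}(d), we contradict the definition of $\kappa$.

It remains to show that $\kappa=0$. Suppose that $\kappa>0$. Sequences with $b>\kappa\Phi(s,t)/2$ have $s\ge\eps(\kappa/2)$. A diagonal argument thus gives a generic centered sequence with $s>0$ and
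\begin{equation}\label{eq:extremal}
B_G(q)-B_G(m)=\kappa N\Phi(s,t)+o_P(N).
\end{equation}
Here $t>0$, by Lemma \ref{lem:closed}(b) and concavity of the functional on the empty graph. We may assume that $|G|\ge tN/2$ surely. Rounding $m$ to precision $1/\log N$, we may also assume that $H(m)=o(N\log N)$.

We choose $\alpha>0$ small, then $\eta>0$ small given $\alpha$, and then $\tau>0$ small given $\eta$. Constants $C$ may depend on $\kappa$ and $s$, but not on $\alpha,\eta,\tau$. Lemma \ref{lem:local} will be used with $\omega=\eta$ and the corresponding $r$.

\subsection{Deleting edges}

Let $K=\lfloor\tau N\rfloor$. Select greedily, as a function of $G$, a set $E$ of $K$ edges at mutual distance at least $r$. By (G1) the girth diverges. So after any subset of $E$ is deleted, its endpoints form an $r$-separated set.

List the edges as $(u_j,v_j)$ with $u_j$ increasing, and identify each edge with its index. Let $E''$ be the last $\lfloor\alpha K\rfloor$ edges and $E'$ the others. Put
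\[
\Delta_j=J(q_{u_j},q_{v_j})-J(m_{u_j},m_{v_j}).
\]
Let $\cF_0\subseteq\sigma(G,m)$ be generated by $G\setminus E$, by $m$, and by the triples $(u_j,\text{type of }v_j,m_{v_j})_{j\le K}$. These variables have joint entropy at most $(\E|G|-K)\log N+o(N\log N)$. By (G2), $E$ is fresh for $\cF_0$.

For a closed $\cF\supseteq\cF_0$, put $s_1=\|m^\cF-m\|^2/N$ and $s_2=\|q-m^\cF\|^2/N$. By \eqref{eq:pyth}, $s_1+s_2=s+o_P(1)$. Apply \eqref{eq:kappa} on $G\setminus E$ from $m$ to $m^\cF$ and from $m^\cF$ to $q$, as Lemma \ref{lem:closed}(c) allows. Since
\[
\Phi(s_1,t)+\Phi(s_2,t)=\Phi(s_1+s_2,t)-2s_1s_2,
\]
comparison with \eqref{eq:extremal} gives $s_1s_2\le C\tau+o_P(1)$. Hence, for a constant $C_1$, exactly one of the following holds w.h.p.:
\begin{equation}\label{eq:dichotomy}
\text{$\cF$ is \emph{low}: }s_1\le C_1\tau,\qquad\qquad\text{$\cF$ is \emph{high}: }s_2\le C_1\tau.
\end{equation}

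\begin{lemma}\label{lem:partners}
Let $\cF_0\subseteq\cF_1\subseteq\cF_2$, with $\cF_1,\cF_2$ closed and $\cF_2$ high w.h.p. Let $(b_j)_{j\in E'}$ be $\cF_1$-measurable probability vectors with entries at least $c_0$. If $A$ is the event that $\cF_1$ is low, then
\[
K\,\P(A)\le C\,\E\Big[1_A\sum_{j\in E'}\|m^{\cF_2}_{v_j}-b_j\|\Big]+o(N).
\]
\end{lemma}

\begin{proof}
Write $m^1,m^2$ for the two conditional means. Work on the event $A$ and on the graph $G\setminus E$. Apply Lemma \ref{lem:local} from $m$ to $m^1$ and from $m^2$ to $q$, and apply \eqref{eq:kappa} from $m^1$ to $m^2$. By \eqref{eq:pyth}, the middle step contributes at most $\kappa N\Phi(s,t-\tau)=\kappa N\Phi(s,t)-\kappa s\tau N$, up to $o_P(N)$. Comparing with \eqref{eq:extremal}, we get on $A$
\begin{equation}\label{eq:account}
\sum_{j\in E'}\Big[\Delta_j-\KL(m^1_{u_j}\|m_{u_j})-\KL(q_{v_j}\|m^2_{v_j})\Big]\ge(\kappa s-C\eta-C\alpha)K-o_P(N).
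\end{equation}
By our choice of parameters, the coefficient of $K$ is at least $\kappa s/2$.

Now apply Lemma \ref{lem:J}(d) to $(q_{u_j},q_{v_j},b_j)$ with $\cG=\cF_0\vee\sigma(1_A)$. By \eqref{eq:centered} with $W=1_A$, we may replace the means given $\cG$ by $m_{u_j}$ and $m_{v_j}$, at total cost $o(N)$. The vertex $u_j$ is $\cG$-measurable and $\cG\vee\sigma(b_j)\subseteq\cF_1$. So by convexity we may also replace $\E[q_{u_j}|\cG,b_j]$ by $m^1_{u_j}$. Therefore
\[
\E\Big[1_A\sum_{j\in E'}\Delta_j\Big]\le\E\Big[1_A\sum_{j\in E'}\big(\KL(m^1_{u_j}\|m_{u_j})+\KL(q_{v_j}\|b_j)\big)\Big]+o(N).
\]
Combine this with \eqref{eq:account}, using that $\KL$ is Lipschitz on the vectors considered.
\end{proof}

\subsection{A stable description of $q$}

First use Lemma \ref{lem:partners} with $b_j$ equal to $q_{v_j}$ rounded to a small constant precision. Take $\cF_1$ to be a closure of $\cF_0\vee\sigma(b_j:j\in E')$, and $\cF_2=\cF_1\vee\sigma(q)$. The lemma forces $\P(A)\to0$. Hence $z=m^{\cF_1}$ satisfies
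\[
\|z-q\|\le\gamma/2\quad\text{w.h.p.},\qquad\gamma=2\sqrt{C_1\tau N}.
\]
Given $\cF_0$, the point $z$ is a function of a variable with at most $e^{CK}$ values and a variable of entropy $o(N)$.

We next coarsen $z$ so that it is nearly determined by \emph{any} accurate estimate of $q$. Let $\mu$ be the law of $z$ given $\cF_0$, and let $\mu_\rho$ be the $\mu$-mass of the closed ball of radius $\rho$ around $z$. Then $\E\log(1/\mu_0)=H(z|\cF_0)\le CK$. By telescoping, some radius $\rho=2i\gamma$ with $0\le i\le1/\eta$ satisfies
\begin{equation}\label{eq:ratio}
\E\log(\mu_{\rho+2\gamma}/\mu_\rho)\le C\eta K.
\end{equation}
Use a seed $\Xi$, independent of everything so far, to draw conditionally independent samples $z_1,z_2,\dots$ from $\mu$. Let $T$ be the first index with $\|z_T-z\|\le\rho$, and put $\hat z=z_T$ and $\cF_0'=\cF_0\vee\sigma(\Xi)$.

For small $\tau$ we have $\|\hat z-q\|^2\le sN/4$ w.h.p. By \eqref{eq:pyth} and \eqref{eq:dichotomy}, every closed $\sigma$-algebra containing $\cF_0\vee\sigma(\hat z)$ is high w.h.p. Conversely, for every closed $\cF\supseteq\cF_0'$,
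\begin{equation}\label{eq:stable}
H(\hat z|\cF)\le CK\big(\eta+\P(\cF\text{ is low})\big)+o(N).
\end{equation}

To see this, first record whether $\|m^\cF-z\|\le\gamma$. This fails with probability at most $\P(\cF\text{ is low})+o(1)$, and in that case we describe $z$ itself. When it holds, we describe $T$ by its rank among the indices $i$ with $\|z_i-m^\cF\|\le\rho+\gamma$. This rank is at most
\[
T'=\#\{i\le T:\|z_i-z\|\le\rho+2\gamma\}.
\]
Given $(\cF_0,z)$, the variable $T'$ is geometric with mean $\mu_{\rho+2\gamma}/\mu_\rho$. The entropy of a positive integer variable is at most one plus twice its expected logarithm. So \eqref{eq:stable} follows from \eqref{eq:ratio}.

\subsection{The edges of $E'$ nearly determine the description}

Let $\cH_0$ be a closure of $\cF_0'\vee\sigma(\hat z)$. Given $\cH_l$, define
\begin{itemize}
\item $\xi^l$, the family $m^{\cH_l}$ rounded to precision $\eta$ at each vertex;
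\item $\cK_l$, a closure of $\cF_0'\vee\sigma(\xi^i_{v_j}:i\le l,\ j\in E')$;
\item $\cH_{l+1}$, a closure of $\cH_l\vee\cK_l$.
\end{itemize}
The $m^{\cH_l}$ form a martingale of squared norm at most $N$. So some $l\le2/(\tau\eta^2)$ has
\[
\E\|m^{\cH_{l+1}}-m^{\cH_l}\|^2\le\eta^2K.
\]
Apply Lemma \ref{lem:partners} with $\cF_1=\cK_l$, $\cF_2=\cH_{l+1}$ and $b_j=\xi^l_{v_j}$. By Cauchy--Schwarz, $\P(\cK_l\text{ is low})\le C\eta+o(1)$. Hence $H(\hat z|\cK_l)\le C\eta K+o(N)$, by \eqref{eq:stable}.

Let $\xi=(\xi^0,\dots,\xi^l)$ and $V=(\hat z,\xi)$. The alphabet of $\xi$ is bounded independently of $N$. Moreover, $\xi$ is determined by $\cF_0'$, $\hat z$, $(\xi_{v_j})_{j\in E'}$ and boundedly many closure variables, each of entropy $o(N)$. Therefore
\[
H\big(V\,|\,\cF_0',(\xi_{v_j})_{j\in E'}\big)\le C\eta K+o(N).
\]
The list $E'$ is fresh for $\cF_0'$. With $\cF_0''=\cF_0'\vee\sigma(v_j:j\in E')$, inequality \eqref{eq:F2} gives
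\begin{equation}\label{eq:cheap}
H(\hat z|\cF_0'')\le C\eta K+o(N).
\end{equation}

\subsection{The contradiction}

Let $\cF=\cF_0''\vee\sigma(\hat z,W_*)$ be a closure of $\cF_0''\vee\sigma(\hat z)$. It is high w.h.p. Now let $\xi$ be $m^\cF$ rounded to precision $\eta$ at each vertex. On $G\setminus E''$, apply \eqref{eq:kappa} from $m$ to $m^\cF$, and Lemma \ref{lem:local} from $m^\cF$ to $q$. As in \eqref{eq:account}, this gives
\begin{equation}\label{eq:final}
\sum_{j\in E''}\E\big[\Delta_j-\KL(q_{u_j}\|\xi_{u_j})-\KL(q_{v_j}\|\xi_{v_j})\big]\ge(\kappa s\alpha-C\eta)K-o(N).
\end{equation}

The list $E''$ is fresh for $\cF_0''$. Take $R$ and $\cG_j$ from Lemma \ref{lem:fresh}, with $V=(\hat z,W_*)$. By \eqref{eq:F1} and \eqref{eq:cheap},
\[
\sum_{j\in E''}I(\xi_{u_j};\xi_{v_j}|\cG_j)\le C\eta K+o(N).
\]
Apply Lemma \ref{lem:J}(d) with $\cG=\cG_j$ and $b=\xi_{v_j}$. Each $\cG_j$ is contained in $\sigma(G,m,\Xi,R)$. Using \eqref{eq:centered} with $W=R$, conditionally on $\Xi$, we may again replace the conditional means by $m_{u_j}$ and $m_{v_j}$ at total cost $o(N)$.

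If $S$ is a spin drawn from $q_{u_j}$, the first divergence in Lemma \ref{lem:J}(d) has expectation
\begin{align*}
I(S;\xi_{v_j}|\cG_j)&\le I(\xi_{u_j};\xi_{v_j}|\cG_j)+I(S;\xi_{v_j}|\cG_j,\xi_{u_j})\\
&\le I(\xi_{u_j};\xi_{v_j}|\cG_j)+\E\,\KL(q_{u_j}\|\xi_{u_j}).
\end{align*}
So the left-hand side of \eqref{eq:final} is at most $C\eta K+o(N)$. For $\eta$ small given $\alpha$, this is a contradiction. Hence $\kappa=0$, and \eqref{eq:kappa} is the theorem.\qed

\section{Proofs of Theorems \ref{thm:evidence} and \ref{thm:bayes} and Corollary \ref{cor:annealed}}

\subsection{Revealing edges over time}\label{app:poisson}

Fix a set of pairs of vertices, and a random array $\Theta_{uv}\in[1/C,C]$ indexed by it. Given $\Theta$, let edges arrive independently at each pair at rate $\Theta_{uv}/d$, where $d$ is of order $N$. Model \eqref{eq:model} records the arrivals up to time $\beta$, with $N=n+d$.

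Let $\cX_t$ be the history up to time $t$, and let $\Theta^*(t)=\E[\Theta|\cX_{t-}]$. Arrival times carry no information about $\Theta$ beyond the counts. For an array $p(t)$ bounded above and away from zero, put
\[
\cL_\beta(p)=\sum_{\text{arrivals }(t,uv),\ t\le\beta}\log p_{uv}(t)-\frac1d\int_0^\beta\sum_{uv}(p_{uv}(t)-1)\,{\rm d}t.
\]
We use two standard facts \cite{Bremaud}. The arrivals have intensity $\Theta^*(t)/d$ in their own filtration. For predictable $p$, $e^{\cL_\beta(p)}$ is the likelihood ratio of intensity $p/d$ against intensity $1/d$. Thus $\log Z=\cL_\beta(\Theta^*)$. In the topic model this gives
\begin{equation}\label{eq:ell}
\ell_n'(t)=\frac1{nd}\sum_{a,i}\E\,\phi(\Theta^*_{ai}(t)),\qquad\phi(x)=x\log x-x+1.
\end{equation}
This derivative is bounded, and it is nondecreasing because $\Theta^*$ is a martingale.

\begin{lemma}\label{lem:predict}
Suppose that $p=p^W$, where $p^w$ is predictable for each fixed $w$. Then
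\[
\E\,\cL_\beta(p)+\frac1d\int_0^\beta\sum_{uv}\E\Big(\sqrt{p_{uv}(t)}-\sqrt{\Theta^*_{uv}(t)}\Big)^2{\rm d}t\le\E\log Z+2H(W).
\]
\end{lemma}

\begin{proof}
For each $w$, the variable $M_w=\exp\{\cL_\beta(\sqrt{p^w\Theta^*})-\cL_\beta(\Theta^*)\}$ has mean one. Jensen's inequality gives
\[
\E\log M_W-H(W)\le\log\sum_w\P(W=w)\,\E M_w=0.
\]
Expanding $2\,\E\log M_W$ gives the left-hand side of the lemma minus $\E\log Z$.
\end{proof}

We next extract a generic graph. For each integer $j$ there is $\eps_j>0$ such that w.h.p.\ every set $S$ of at most $\eps_jN$ vertices spans at most $(1+1/j)|S|$ arrivals. Indeed, the expected number of violating sets is at most $\sum_{1\le i\le\eps_jN}(C(i/N)^{1/j})^i=o(1)$. Let $j_N\to\infty$ so slowly that this holds w.h.p.\ for all $j\le j_N$, and that the expected number of cycles of length at most $4j_N$ is $o(N)$. Double edges count as cycles.

Accept each arrival unless it creates, among the accepted edges, such a cycle, a violating set with $j\le j_N$, or a degree above $D$. Let $G_t$ be the accepted graph at time $t$, and $G=G_\beta$. Given $\gamma>0$, choose $D$ so large that at most $\gamma N+o(N)$ arrivals are rejected in expectation.

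Then (G1) holds by construction. Given $\Theta$, a multigraph with $M$ edges has probability at most $(C/N)^M$. So the multigraph of all arrivals satisfies (G2), and so does $G$, by the proof of Lemma \ref{lem:closed}(d). Below, constants $C$ do not depend on $\gamma$.

\begin{lemma}\label{lem:upper}
Let $q\in\cQ$ be random, with any dependence on the process. There are times $t_l=l\beta/L$ and closed $\sigma$-algebras $\cF_l=\cX_{t_l}\vee\sigma(W_0,\dots,W_l)$, with $L$ fixed and $H(W_l)=o(N)$, such that the following holds. Put $m^l=m^{\cF_l}$, and $p_{uv}(t)=\psi(m^l_u,m^l_v)$ for $t_l<t\le t_{l+1}$. Then
\[
\E B_G(q)\le\E\sum_{\text{\rm arrivals}}\log p_{uv}(t)-\sum_v\E\,\KL(m^0_v\|\pi_v)+C\gamma N+o(N).
\]
\end{lemma}

\begin{proof}
Take $\eps$ and $r$ from Lemma \ref{lem:local} with $\omega=\gamma$. Take $L$ large, and construct the $\cF_l$ by successive closures. Each triple $(G_{t_l},m^l,m^{l+1})$ is generic and centered.

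Let $E_l=G_{t_{l+1}}\setminus G_{t_l}$, so that $|E_l|\le CN/L$ w.h.p. Let $n_l$ count the edges of $E_l$ within distance $r$ of another edge of $E_l$. Counting paths gives $\E n_l\le C_rN/L^2$. We claim that
\[
B_{G_{t_{l+1}}}(m^{l+1})\le B_{G_{t_l}}(m^l)+\sum_{uv\in E_l}\log\psi(m^l_u,m^l_v)+\gamma\|m^{l+1}-m^l\|^2+Cn_l+o_P(N).
\]

If $\|m^{l+1}-m^l\|^2\le\eps N$, apply Lemma \ref{lem:J}(b) to the edges of $E_l$ not counted by $n_l$. Lemma \ref{lem:local}, with $U$ the set of their endpoints, absorbs the resulting divergences.

Otherwise, apply Theorem \ref{thm:jensen} on $G_{t_l}$. The edges of $E_l$ then cause an error of at most $CN/L$, which for large $L$ is at most $\gamma\eps N\le\gamma\|m^{l+1}-m^l\|^2$.

Sum over $l$, using $\sum_l\E\|m^{l+1}-m^l\|^2\le N$. Finally, $B_G(q)\le B_G(m^L)+o_P(N)$ by Theorem \ref{thm:jensen}. All terms are $O(N)$, so we may take expectations.
\end{proof}

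\begin{lemma}\label{lem:lower}
Let $\xi$ be a random spin configuration, and put $\cD(\cG)=\E\,\KL({\rm Law}(\xi|\cG)\|\otimes_v\pi_v)$. Let $\cF$ be a closure of $\cX_\beta$ for the family of point masses at the $\xi_v$, and let $m_v={\rm Law}(\xi_v|\cF)$. Then
\[
\E\sum_{uv\in G}\log\psi(\xi_u,\xi_v)-\cD(\cX_\beta)\le\E B_G(m)+o(N).
\]
\end{lemma}

\begin{proof}
List all edges of $G$ as $(u_j,v_j)$ with $u_j$ nondecreasing. Let $\cF_0$ be generated by the $u_j$ and by $m$ rounded to precision $1/\log N$. The list is fresh for $\cF_0$, by (G2). Apply Lemma \ref{lem:fresh} with $V=\xi$. Revealing a variable increases $\cD$ by at most its entropy, so
\begin{align*}
\cD(\cX_\beta)&\ge\cD(\cF_0)+I(\xi;v_1,\dots,v_K|\cG_0)-o(N)\\
&\ge\sum_v\E\,\KL(m_v\|\pi_v)+\sum_jI(\xi_{u_j};\xi_{v_j}|\cG_j)-o(N).
\end{align*}
By the definition of $J$, the quantity $\E\log\psi(\xi_{u_j},\xi_{v_j})-I(\xi_{u_j};\xi_{v_j}|\cG_j)$ is at most the expected value of $J$ at the two marginals given $\cG_j$. Since $\cF$ is closed and $\cG_j\subseteq\cF\vee\sigma(R)$, these marginals are within $o(1)$ of $m_{u_j}$ and $m_{v_j}$ on average. Uniform continuity of $J$ completes the proof.
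\end{proof}

\subsection{Proof of Theorem \ref{thm:evidence}}

Fix $\gamma>0$. Up to null sets, partition the supports of the priors into finitely many cells of positive mass and diameter at most $\gamma$. Use the cells as spins, and let $\psi$ be the inner product of representative points.

Projecting marginals on the cells does not increase any divergence in \eqref{eq:B} or \eqref{eq:J}. Conversely, laws and couplings on the cells lift with unchanged divergences, by using the prior within each cell. Either operation changes the kernel by $O(\gamma)$.

\emph{Upper bound.} Let $\hat q$ be a near-maximizer. Project it on the cells and mix it with a small multiple of the prior. This gives $q\in\cQ$, for some $c_0=c_0(\gamma)$, such that the matrix $\Psi(q)=(\psi(q_a,q_i))_{a,i}$ is entrywise within $C\gamma$ of $\Theta(\hat q)$, and
\[
\E\,\cB(\hat q)\le\E B_G(q)-\frac\beta d\sum_{a,i}\E(\Psi(q)_{ai}-1)+C\gamma n+o(n).
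\]
Apply Lemma \ref{lem:upper} to $q$. The sum $\sum_{a,i}\Psi(q)_{ai}$ is a bilinear function of $2k$ linear functionals of $q$. By Lemma \ref{lem:closed}(b), replacing $q$ by any $m^l$ changes it by $o(n^2)$ in mean. Hence $\E\,\cB(\hat q)\le\E\,\cL_\beta(p)+C\gamma n+o(n)$. Lemma \ref{lem:predict} now gives
\begin{equation}\label{eq:slack}
\E\,\cB(\hat q)+\frac1{Cd}\int_0^\beta\E\|p(t)-\Theta^*(t)\|^2\,{\rm d}t\le\E\log Z+C\gamma n+o(n).
\end{equation}

\emph{Lower bound.} Let $\xi$ list the cells of the true $w_a$ and $h_i$. Bayes' rule gives
\[
\E\log Z=\E\sum_{a,i}\Big[X_{ai}\log\Theta_{ai}-\frac\beta d(\Theta_{ai}-1)\Big]-I(w,h;X),
\]
and $I(w,h;X)\ge I(\xi;X)=\cD(\cX_\beta)$. Let $q^\circ$ be the lift of the family $m$ in Lemma \ref{lem:lower}. That lemma, with Lemma \ref{lem:closed}(b) for the term $\sum\Theta_{ai}$, gives
\begin{equation}\label{eq:lower}
\E\,\cB(q^\circ)\ge\E\log Z-C\gamma n-o(n).
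\end{equation}

Since $\gamma$ is arbitrary, $\E\sup\cB=\E\log Z+o(n)$. Both $\sup\cB$ and $\log Z$ change by at most $C$ when one count changes by one. Write $X$ as a function of the $w_a$, the $h_i$, and independent unit Poisson processes, one for each pair. The Efron--Stein inequality then shows that both quantities have variance $O(n)$.\qed

\subsection{Proof of Theorem \ref{thm:bayes}}

We write $o_\gamma(1)$ for a term that vanishes when $n\to\infty$ and then $\gamma\to0$.

(a) By Theorem \ref{thm:evidence} and \eqref{eq:slack}, there is $t\in[\beta-\sqrt\gamma,\beta]$ with
\[
\E\|p(t)-\Theta^*(t)\|^2\le(C\sqrt\gamma+o(1))\,nd.
\]
The function $\phi$ is strongly convex on the range of $\Theta$. So \eqref{eq:ell} gives
\[
\E\|\Theta^*-\Theta^*(t)\|^2\le Cnd\,\big(\ell_n'(\beta)-\ell_n'(t)\big).
\]
By regularity, the matrix $p(t)=\Psi(m^l)$ satisfies $\E\|\Psi(m^l)-\Theta^*\|^2=o_\gamma(1)\,nd$.

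The inner product $\<\Psi(q),\Psi(m^l)\>$ is a bilinear function of $2k^2$ linear functionals of $q$, with bounded $\cF_l$-measurable coefficients. By Lemma \ref{lem:closed}(b), its mean is $\E\|\Psi(m^l)\|^2+o(nd)$. This is the claimed identity with $\Psi(q)$ and $\Psi(m^l)$ in place of $\Theta(\hat q)$ and $\Theta^*$. Let $\gamma\to0$.

(b) We first show that $q^\circ$ is nearly Bayes optimal. Let $\cF=\cX_\beta\vee\sigma(W_*)$ be the closure in Lemma \ref{lem:lower}, and let $\Theta^\circ=\E[\Theta|\cF]$.

The covariance matrix of the spin indicators given $\cF$ has trace at most $N$. Its expected operator norm is $o(N)$, by Lemma \ref{lem:closed}(b) applied to its top eigenvector. Its expected squared Frobenius norm is therefore $o(N^2)$. Hence $\E\|\Theta(q^\circ)-\Theta^\circ\|^2=o_\gamma(1)\,nd$.

Continue the arrivals to time $\beta+\eps$, independently of $\cF$ given $\Theta$. Apply Lemma \ref{lem:predict} with $p=\Theta^*(t)$ up to time $\beta$ and $p=\Theta^\circ$ afterwards. This gives
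\[
\frac1{nd}\sum_{a,i}\E\,\phi(\Theta^\circ_{ai})\le\ell_n'(\beta+\eps)+o(1).
\]
Since $\Theta^*=\E[\Theta^\circ|\cX_\beta]$, strong convexity, \eqref{eq:ell} and regularity imply $\E\|\Theta^\circ-\Theta^*\|^2=o(nd)$. Now let $\gamma\to0$ slowly and use \eqref{eq:lower}. We obtain a near-maximizer $q^\circ$ with $\E\|\Theta(q^\circ)-\Theta^*\|^2=o(nd)$.

For fixed $\eps$, comparing $\hat q_\eps$ with $q^\circ$ in the penalized objective gives
\[
\E\|\Theta(\hat q_\eps)\|^2\le\E\|\Theta^*\|^2+o(nd),\qquad\E[\sup\cB-\cB(\hat q_\eps)]\le C\eps n+o(n).
\]
Suppose that (b) fails. A diagonal sequence with $\eps\to0$ is then a near-maximizer that satisfies the first of these bounds, while its mean squared distance from $\Theta^*$ is of order $nd$. This contradicts (a).\qed

\subsection{Proof of Corollary \ref{cor:annealed}}

Take all pairs, $d=N$ and $\Theta\equiv1$, so that the likelihood ratio $Z$ equals one. At expected cost $C\gamma N+o(N)$, move a maximizer into $\cQ$ and pass to the accepted graph. Apply Lemma \ref{lem:upper}, and let $\bar m^l=N^{-1}\sum_vm^l_v$. By Lemma \ref{lem:closed}(b), $\bar m^l=\bar m^0+o_P(1)$.

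The array $\psi(m^l_u,m^l_v)/\psi(\bar m^l,\bar m^l)$ has average $1+O(1/N)$ over pairs. Lemma \ref{lem:predict} applied to this array gives
\[
\E\sum_{\text{arrivals}}\log p_{uv}(t)\le\frac{\beta N}2\,\E\log\psi(\bar m^0,\bar m^0)+o(N).
\]
By convexity, $\sum_v\KL(m^0_v\|\pi)\ge N\,\KL(\bar m^0\|\pi)$. Substitute both bounds in Lemma \ref{lem:upper} and let $\gamma\to0$.\qed

\end{document}
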